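# The strength of cloned inequalities for the p-cycle polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper measures how much of the $p$-cycle polytope is captured by inequalities lifted from smaller graphs by cloning nodes. Call a node *single* in an inequality if interchanging it with any other node changes the coefficients. An inequality cloned from one on $k$ nodes has at most $k$ single nodes. For fixed $p\ge3$ and $n\to\infty$ with $k/n\to\kappa$, we determine the worst-case ratio, over non-negative arc lengths, of the bound given by all valid inequalities with at most $k$ single nodes to the length of a shortest $p$-cycle. The ratio tends to $0$ if $\kappa\le(p-2)/(p-1)$, and to $p-1-(p-2)/\kappa$ otherwise. In particular, for fixed $p$, the facets found by Hartmann and Özlük, together with everything cloned from at most $(p-2)n/(p-1)$ nodes, guarantee no constant fraction of the optimum. The same limit holds for the $p$-circuit polytope.

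*Keywords:* $p$-cycle; Cloning; Worst-case analysis; Semi-random method; $p$-circuit

## 1. Introduction

This study concerns the $p$-cycle polytope $Q_p^n$, whose vertices are the simple directed cycles with $p$ arcs in the complete digraph on $n$ nodes. Hartmann and Özlük [8] describe several classes of its facets for use in branch-and-cut. One of their main tools is *cloning*, which lifts a facet to a larger graph by duplicating a node. It reduces the study of a class to that of its primitive members, and for fixed $p$ the small primitive facets can be found by computer. We ask how far this program can go. If every primitive facet on at most $k$ nodes were known, how good a bound would their clones give?

For fixed $p$ and non-negative lengths, we show that in the worst case the bound is a vanishing fraction of the optimum, even when $k=(p-2)n/(p-1)$. This remains true if we allow every valid inequality in which at most $k$ nodes lack a twin, a family that includes all the facets in Theorems 10–17 of [8] when $n$ is large. For this wider family we find the limiting worst-case ratio at every value of $k/n$, and the threshold $(p-2)/(p-1)$ is sharp. We do not treat the case in which $p$ grows with $n$.

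Cloning is due to Balas and Fischetti [1] for the asymmetric traveling salesman polytope. Stephan [15] carries the lifting results of [8] over to path polytopes, and further facets of related polytopes are given by Kaibel and Stephan [10] and Kovalev et al. [12]. Dukes and Garaschuk [4] use the undirected case $p=3$ of cloning under the name vertex splitting, and ask whether the cone generated by triangles can be approximated by a cone with simpler facets. We know of no earlier estimate of the strength of cloned inequalities for these polytopes. The closest work in spirit is that of Goemans [7], who compares classes of traveling salesman inequalities in the worst case, and that of Dey et al. [3], who study the relaxation given by all sparse valid inequalities.

Our instances descend from the graphs of Erdős [5], which have no short circuits although no partition into few classes reveals this. Here the partitions may leave most nodes in classes of their own, so we need denser graphs. We build them by a bounded number of rounds of the semi-random method (see Kim [11] and Bohman and Keevash [2]). We pass from approximate to exact feasibility by a fractional form of absorption (see [14]).

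Section 2 states the main theorem, proves its easy half, and applies it to cloning and to the facets of [8]. Section 3 constructs the worst-case instances. Section 4 treats the $p$-circuit polytope and the triangle cone.

## 2. Basic results

We follow the notation of [8]. The node set is $N=\{1,\dots,n\}$, and $a(F)$ is the sum of a vector $a$ over a set $F$. The sum of $x_{ij}$ over distinct $i\in S$ and $j\in T$ is $x(S:T)$. Throughout, $p\ge3$ and $n\ge p+2$. By [8, Theorem 1], the affine hull of $Q_p^n$ is given by

$$x(\delta^+(v))-x(\delta^-(v))=0\quad(v\in N),\tag{1}$$

$$x(N:N)=p.\tag{2}$$

Distinct nodes $u,v$ are *twins* in $ax\le a_0$ if interchanging them leaves $a$ unchanged. That is, $a_{uv}=a_{vu}$, and $a_{ui}=a_{vi}$ and $a_{iu}=a_{iv}$ for all $i\ne u,v$. The nodes fall into classes of mutual twins, and a node without a twin is *single*.

For $2\le k\le n$, let $R_p^n(k)$ be the set of points that satisfy (1), (2) and every valid inequality for $Q_p^n$ with at most $k$ single nodes. These include the non-negativity constraints. Define

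$$\rho_p(n,k)=\inf_c\ \frac{\min\{cx:x\in R_p^n(k)\}}{\min\{cx:x\in Q_p^n\}},$$

where $c$ ranges over the non-negative vectors for which the denominator is positive. Thus $\rho_p(n,k)$ lies in $[0,1]$ and is non-decreasing in $k$.

**Theorem 1.** *Fix $p\ge3$, and let $n\to\infty$ with $2\le k\le n$ and $k/n\to\kappa$. Then*

$$\rho_p(n,k)\to\begin{cases}0,&\kappa\le\dfrac{p-2}{p-1},\\[3mm] p-1-\dfrac{p-2}{\kappa},&\kappa>\dfrac{p-2}{p-1}.\end{cases}$$

*The limit is unchanged if $c$ is restricted to symmetric $0/1$ vectors.*

The upper bound is proved in Section 3. The lower bound follows from the next lemma and monotonicity in $k$.

**Lemma 2.** *If $2\le k\le n-2$, then $\rho_p(n,k)\ge1-(p-2)(n-k)/(k-1)$.*

**Proof.** Let $c\ge0$, and let $z$ be the length of a shortest $p$-cycle. For $S\subset N$ with $|S|=k$, consider

$$p\sum_{i\ne j\in S}c_{ij}x_{ij}\ \ge\ z\bigl(x(S:S)-(p-2)\,x(S:N\setminus S)\bigr).\tag{3}$$

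A $p$-cycle inside $S$ satisfies (3) by the definition of $z$. Any other $p$-cycle has at most $p-2$ arcs inside $S$, and if it has one, it also has an arc leaving $S$. For such a cycle the right-hand side is at most zero. Hence (3) is valid, and the nodes outside $S$ are mutual twins in it.

Now let $x\in R_p^n(k)$ and average (3) over all $S$. An arc lies inside $S$ with probability $k(k-1)/(n(n-1))$ and leaves $S$ with probability $k(n-k)/(n(n-1))$. Using (2), we obtain

$$(k-1)\,cx\ge z\bigl(k-1-(p-2)(n-k)\bigr).\qquad\square$$

Next we recall the cloning operation of [8, Theorem 8]. A *$p$-bowtie tied at $v$* consists of two cycles with $p$ arcs in total that meet only in $v$. Suppose that $ax\le a_0$ is valid and is also satisfied by all such bowties. Let $\delta_v$ be the maximum of $a(\Gamma)$ over the $(p-1)$-cycles $\Gamma$ through $v$. Cloning $v$ adds a node whose arcs to and from each $i\ne v$ copy the coefficients of $v$. The two arcs between $v$ and the new node get the coefficient $a_0-\delta_v$. The resulting inequality is valid.

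**Lemma 3.** *An inequality obtained by repeated cloning from a valid inequality on $k$ nodes has at most $k$ single nodes.*

**Proof.** The *family* of an original node consists of that node and all its descendants. The coefficient of an arc between two families depends only on those families. We show that each family has at most one single node. Let $\alpha$ be the coefficient created by the first cloning in the family.

Suppose that $p\ge4$. We claim that all arcs inside the family have coefficient $\alpha$. By induction, it suffices to show that $\delta_v=a_0-\alpha$ when we clone a member $v$ that already has a twin $v'$ in the family. The cycle that defined $\alpha$, with $v$ in place of the original node, shows that $\delta_v\ge a_0-\alpha$.

Conversely, let $\Gamma$ be a $(p-1)$-cycle through $v$. If $\Gamma$ misses $v'$, inserting $v'$ after $v$ gives a $p$-cycle of weight $a(\Gamma)+\alpha$. Otherwise, since $p-1\ge3$, we may interchange $v$ and $v'$ if necessary so that the part of $\Gamma$ from $v$ to $v'$ has an inner node. Redirect its last arc to $v$ and add the arc $(v,v')$. This gives a $p$-bowtie tied at $v$ of weight $a(\Gamma)+\alpha$. In both cases $a(\Gamma)\le a_0-\alpha$, which proves the claim.

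Suppose that $p=3$, so that $\delta_v=\max_j(a_{vj}+a_{jv})$. Divide the family into two branches, one of which consists of the first clone and its descendants. Arcs between the branches have coefficient $\alpha$. By induction, every later cloning has $\delta_v=\max\{a_0-\alpha,2\alpha\}$, and arcs inside a branch have coefficient $\min\{\alpha,a_0-2\alpha\}$. So each branch consists of mutual twins. If both branches have just one node, those two nodes are twins. $\square$

**Corollary 4.** *Fix $p\ge3$. Let $P_n$ be defined by* (1), (2), *the facet-inducing inequalities of* [8, Theorems 10–17], *and all inequalities obtained by repeated cloning from valid inequalities on at most $(p-2)n/(p-1)$ nodes. There are symmetric $0/1$ lengths for which every $p$-cycle has length at least $1$, while the minimum over $P_n$ tends to $0$ as $n\to\infty$.*

**Proof.** We count single nodes in the inequalities of [8].

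In the non-negativity, degree, min-cut and generalized max-cut inequalities (Theorems 10–15), the coefficient of an arc depends only on where its ends lie in a partition with at most four parts. So these have at most four single nodes.

In a multi-cut inequality (Theorem 17), the nodes forming one-element parts $N_i$ are mutual twins. So it has at most two single nodes.

In a facet-inducing linear ordering inequality (Theorem 16), each one-element part is followed cyclically by a part of size $p-1$. So it has at most $n/p$ single nodes.

Since $1/p<(p-2)/(p-1)$, the result follows from Theorem 1 and Lemma 3. $\square$

*Note:* Adding $1$ to these lengths gives a symmetric instance that satisfies the triangle inequality. Its optimum is at least $p+1$, while $P_n$ gives $p+o(1)$. The bound $p$ already follows from (2) and non-negativity.

The construction takes place in undirected graphs, which we identify with their edge sets. Let $E$ be the set of all edges on $N$, and $E(S)$ the set of those inside $S$. A *$p$-circuit* is an undirected simple cycle with $p$ edges. Call $w\in\mathbb R^E$ *admissible* if $w(C)\ge0$ for every $p$-circuit $C$. Nodes $u,v$ are twins in $w$ if $w_{ui}=w_{vi}$ for all $i\ne u,v$.

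**Lemma 5.** *There is a constant $K=K(p)$ such that $\sum_{e\in E}|w_e|\le K\,w(E)$ for every admissible $w$.*

**Proof.** Let $U$ be a set of $p+2$ nodes. Since (1) and (2) give the affine hull of $Q_p^{p+2}$, the $p$-cycles on $U$ linearly span all solutions of (1) on $U$, including the 2-cycles. Forgetting directions, each edge of $E(U)$ is a linear combination of $p$-circuits on $U$, with coefficients bounded in terms of $p$.

As $w$ is admissible, $\sum_{e\in E(U)}|w_e|$ is therefore at most a constant times $\sum_{C\subseteq E(U)}w(C)$. The last sum is a constant multiple of $w(E(U))$. Summing over all $U$ gives the result. $\square$

## 3. Worst-case instances

In this section we prove the following theorem.

**Theorem 6.** *Fix $p\ge3$, $(p-2)/(p-1)<\kappa<1$ and $\varepsilon>0$. Put $\theta=p-1-(p-2)/\kappa$, and let $k/n\to\kappa$. For all large $n$, there are a graph $H\subseteq E$ without $p$-circuits and a vector $y\in\mathbb R_+^E$ such that*

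$$y(E)=p,\qquad y(E\setminus H)\le\theta+\varepsilon,$$

*and $wy\ge0$ for every admissible $w$ with at most $k$ single nodes.*

**Proof of Theorem 1 from Theorem 6.** Set $x_{ij}=x_{ji}=y_{ij}/2$, so that $x$ satisfies (1) and (2). Let $ax\le a_0$ be valid with at most $k$ single nodes, and put

$$w_{ij}=a_0/p-(a_{ij}+a_{ji})/2.$$

Applying the inequality to both orientations of a circuit shows that $w$ is admissible. Twins in $a$ are twins in $w$, so $a_0-ax=wy\ge0$. Hence $x\in R_p^n(k)$.

Give length $0$ to both orientations of each edge of $H$, and length $1$ to all other arcs. Every $p$-cycle has length at least $1$, whereas $cx\le\theta+\varepsilon$. This proves the upper bound for $(p-2)/(p-1)<\kappa<1$. For smaller $\kappa$ it follows by monotonicity, since $\theta\to0$ at the threshold. For $\kappa=1$ it is trivial. $\square$

The proof of Theorem 6 rests on one observation. If the ends of a path with $p$ edges are twins in $w$, then the path has the same weight as a $p$-circuit. We will build one graph that almost decomposes into such paths and genuine circuits, however the twins are chosen.

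Put $\beta=1-\kappa$ and $\mu=\theta/(p-\theta)$. Since $(p-2)\beta/\kappa=1-\theta$, we have

$$(p-2)\beta(1+\mu)+(p-1)\mu\kappa=\kappa,\qquad \frac{p\mu}{1+\mu}=\theta.\tag{4}$$

### 3.1. A random graph without p-circuits

Let $q=n^{-(p-2)/(p-1)}$, so that $n^{p-2}q^{p-1}=1$. Let $G_1,G_2,\dots$ be independent random graphs in which edges appear independently with probability $q$. Start with $H_0=\emptyset$. Obtain $H_{t+1}$ from $H_t$ by adding every edge of $G_{t+1}$ that lies on no $p$-circuit of $H_t\cup G_{t+1}$. Then no $H_t$ contains a $p$-circuit. Define

$$s_0=0,\qquad s_{t+1}=s_t+\exp\bigl(-(s_t+1)^{p-1}\bigr).$$

This sequence increases and cannot have a finite limit, so $s_t\to\infty$.

**Lemma 7.** *For fixed $t$ and each fixed graph $F\subseteq E$ without $p$-circuits,*

$$\Pr(F\subseteq H_t)=\bigl(s_t^{|F|}+o(1)\bigr)q^{|F|}.$$

**Proof.** We use induction on $t$, the case $t=0$ being trivial. Any $j$ given edges lie in $G_1\cup\dots\cup G_{t+1}$ with probability $O(q^j)$. If one of them must lie in two of these graphs, the probability is $O(q^{j+1})$, so such overlaps are negligible below.

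For a partition $F=F_1\cup F_2$, let $A$ be the event that $F_1\subseteq H_t$ and $F_2\subseteq G_{t+1}$. Let $X$ count the pairs $(e,P)$ in which $e\in F_2$ and $P$ is a path with $p-1$ edges in $H_t\cup G_{t+1}$ joining the ends of $e$. Then $F\subseteq H_{t+1}$ if and only if, for some partition, $A$ holds and $X=0$. By induction,

$$\Pr(A)=\bigl(s_t^{|F_1|}+o(1)\bigr)q^{|F|}.$$

When $t=0$ only $F_1=\emptyset$ is possible, so we may assume that $\Pr(A)=\Theta(q^{|F|})$.

The $j$th factorial moment of $X$, given $A$, is a sum over sequences of $j$ distinct pairs $(e,P)$. Add their paths to $F$ one at a time. The new edges of a path split into segments with old end nodes and new inner nodes. A segment with $l$ edges contributes a factor

$$O(n^{l-1}q^l)=O\bigl(n^{l/(p-1)-1}\bigr).$$

Hence the sequences that have a segment shorter than $p-1$ contribute $o(1)$.

In the remaining sequences, each path either has no new edge or has only new inner nodes. Call a path of the second kind an *ear*. In the union of $F$ with some ears, a $p$-circuit must consist of one ear and its own edge $e$. Since the pairs are distinct, every path is therefore an ear. For the same reason, the union of $F_1$ with the ears has no $p$-circuit, so the induction hypothesis applies to all its subgraphs.

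Summing over the ways to divide the edges of the ears between $H_t$ and $G_{t+1}$, each such sequence has conditional probability $(1+o(1))((s_t+1)q)^{j(p-1)}$. There are $(1+o(1))(|F_2|n^{p-2})^j$ of them. Thus the $j$th factorial moment tends to $\lambda^j$, where $\lambda=|F_2|(s_t+1)^{p-1}$.

Convergence of all factorial moments to $\lambda^j$ implies convergence to the Poisson distribution with mean $\lambda$ (see [9, Chapter 6]). So $\Pr(X=0\mid A)\to e^{-\lambda}$. Summing over the partitions of $F$ and using the binomial theorem completes the induction. $\square$

Fix a number of rounds $r\ge1$, to be chosen later, and write $H=H_r$ and $s=s_r$. Let $G_0$ be a further independent random graph with edge probability $\mu sq$, and put

$$J=H\cup G_0,\qquad d=(1+\mu)sqn=\Theta\bigl(n^{1/(p-1)}\bigr).$$

Asymptotic notation refers to $n\to\infty$ with $r$ fixed.

Lemma 7 has the following consequence, which we call the *product rule*. Take a bounded number of distinct edges, and require each to lie in a prescribed one of $H$, $J\setminus H$ and $J$. The probability that all requirements hold is at most $1+o(1)$ times the product of the corresponding numbers

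$$sq,\qquad \mu sq,\qquad (1+\mu)sq.$$

It is asymptotic to this product if the edges required to lie in $H$ or in $J$ contain no $p$-circuit. To see this, split each requirement of the third kind into the first two. Then use the independence of $G_0$, and the fact that forcing one more edge into $H$ costs a factor $O(q)$.

We also need a concentration bound strong enough for a union bound over all permutations of $N$. Let $G=G_0\cup\dots\cup G_r$. Call an outcome $(G_0,\dots,G_r)$ *tame* if both of the following hold:

- the maximum degree of $G$ is at most $d\log n$;
- for each $2\le l\le p-1$, no two nodes are joined in $G$ by more than $\log n$ internally disjoint paths with $l$ edges.

The proof below uses the Lipschitz extension of McShane [13]; see [16] for related inequalities.

**Lemma 8.** *Let $\mathcal F$ be a family of at most $n^{2n}$ functions from graphs on $N$ to $[0,n^4]$. Suppose that each $f\in\mathcal F$ satisfies*

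$$|f(J)-f(J')|\le(\log n)^3\,|J\triangle J'|$$

*whenever $J$ and $J'$ come from tame outcomes. Then with probability $1-o(1)$, the outcome is tame and*

$$|f(J)-\mathbb Ef(J)|\le nd/(\log n)^4\qquad(f\in\mathcal F).$$

**Proof.** For $l\le p-1$, the expected number of paths with $l$ edges between two given nodes of $G$ is $O(1)$. So $j$ internally disjoint ones occur with probability at most $O(1)^j/j!$. The degrees are binomial with mean $O(d)$. It follows that the outcome is tame with probability $1-n^{-\omega(1)}$.

In a tame outcome, let $M_l$ be the largest number of paths with $l$ edges between two nodes of $G$. Each such path meets the interior of a maximal internally disjoint family of them. Hence $M_1\le1$ and

$$M_l\le p\log n\sum_{i=1}^{l-1}M_iM_{l-i}\qquad(2\le l\le p-1).$$

Every edge therefore lies on at most $(\log n)^{O(1)}$ $p$-circuits of $G$.

Consider two tame outcomes that differ in $h$ of their edge indicators, and put

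$$D_t=(H_t\triangle H_t')\cup(G_{t+1}\triangle G_{t+1}').$$

An edge of $H_{t+1}\triangle H_{t+1}'$ either lies in $D_t$, or lies on a $p$-circuit of $G$ or $G'$ that meets $D_t$. Induction over the $r$ rounds gives $|J\triangle J'|\le h(\log n)^{O(1)}$. So on tame outcomes, each $f\in\mathcal F$ is $L$-Lipschitz in the Hamming distance, with $L=(\log n)^{O(1)}$.

For an arbitrary outcome $\xi$, define

$$\tilde f(\xi)=\min\Bigl\{n^4,\ \min_{\xi'\text{ tame}}\bigl(f(\xi')+L\operatorname{dist}(\xi,\xi')\bigr)\Bigr\}.$$

This function is $L$-Lipschitz everywhere and agrees with $f$ on tame outcomes. In particular, $\mathbb E\tilde f-\mathbb Ef=o(1)$.

Exposing the indicators one at a time gives a martingale whose increments are at most $L$ in absolute value. Their conditional variances sum to at most $V=O(L^2nd)$. Freedman's inequality [6] states that in this situation

$$\Pr\bigl(|\tilde f-\mathbb E\tilde f|\ge\lambda\bigr)\le2\exp\Bigl(-\frac{\lambda^2}{2V+2L\lambda}\Bigr).$$

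For $\lambda=nd/(2\log^4n)$, the right-hand side is $\exp(-nd/(\log n)^{O(1)})$. Since $d$ grows like a positive power of $n$, this is $o(n^{-2n})$. $\square$

### 3.2. Approximate decompositions

Let $\pi$ be a permutation of $N$ with $k$ or $k+1$ fixed points. Write $S$ for the set of fixed points and $T=N\setminus S$. A *$\pi$-path* is a simple path with $p$ edges from some $v\in T$ to $\pi(v)$.

Given non-negative weights on the $\pi$-paths and $p$-circuits of $J$, the *load* $\ell_e$ is the total weight of those that contain $e$. Let $f_\pi(J)$ be the minimum of $\sum_{e\in J}(1-\ell_e)$ over all weightings whose loads are at most $1$. Adding an edge to $J$ raises the largest feasible total weight by between $0$ and $1$, so it changes $f_\pi$ by at most $p$.

**Lemma 9.** *There is a constant $C$, depending only on $p$ and $\kappa$, such that uniformly in $\pi$,*

$$\mathbb Ef_\pi(J)\le\bigl(Cs^{-(p-1)/2}+o(1)\bigr)nd.$$

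**Proof.** Divide $J$ into four classes. Let $J_1=H\cap E(S)$ and $J_2=(J\setminus H)\cap E(S)$. Let $J_3$ consist of the edges of $J$ between $S$ and $T$, and let $J_4=J\cap E(T)$. With $m=sqn^2/2$, their expected sizes are asymptotic to

$$\kappa^2m,\qquad\mu\kappa^2m,\qquad2\kappa\beta(1+\mu)m,\qquad\beta^2(1+\mu)m.$$

We use the three types of paths and circuits in Table 1. A *candidate* is a path or circuit of one of these shapes in the complete graph, with a class prescribed for each edge as in the table. It is *present* if every edge lies in its prescribed class. A $\pi$-path is read from $v$ to $\pi(v)$, so at most two present candidates have the same edge set.

*Table 1. Paths and circuits used in the decomposition*

| Shape | Edges | Expected total weight |
|---|---|---|
| $\pi$-path with inner nodes in $S$ | $2$ in $J_3$ and $p-2$ in $J_1$ | $\kappa\beta(1+\mu)m$ |
| $\pi$-path inside $T$ | $p$ in $J_4$ | $\beta^2(1+\mu)m/p$ |
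| $p$-circuit inside $S$ | $1$ in $J_2$ and $p-1$ in $J_1$ | $\mu\kappa^2m$ |

Give all present candidates of one type the same deterministic weight, chosen to produce the expected total in the last column. By the product rule, the expected number present of each type is asymptotic to $s^{p-1}m$ times a positive constant depending only on $p$ and $\kappa$. So for large $n$, all weights are at most $\omega=C's^{1-p}$, where $C'=C'(p,\kappa)$.

The expected total load on each class is asymptotic to its expected size. For $J_1$ this is the first identity in (4), and for the other classes it can be read from the table.

Moreover, no edge eligible for a class lies in more than $1+o(1)$ times the average number of candidates. For $J_1$, $J_2$ and $J_3$, all eligible edges lie in equally many candidates of each type. For $J_4$, there are $(1+o(1))|T|^p$ candidates, and each edge lies in at most $2p|T|^{p-2}$ of them. Hence

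$$\mathbb E\sum_{e\in J}\ell_e=(1+o(1))\,\mathbb E|J|,\qquad\mathbb E(\ell_e\mid e\in J_i)\le1+o(1).\tag{5}$$

Expand $\mathbb E(\ell_e^2\mid e\in J_i)$ as a sum over pairs of candidates through $e$. By the product rule and (5), the pairs that share only the edge $e$ contribute at most $1+o(1)$. The pairs with the same edge set contribute at most $2\omega+o(1)$.

It remains to consider pairs that share $j$ edges, where $2\le j\le p-1$. Counting the ends $v$ and $\pi(v)$ of a path as one node, a candidate is specified by $p$ cyclically ordered nodes. Any $j$ of its edges involve at least $j+1$ of these. So, given the first candidate, there are $O(n^{p-j-1})$ choices for the second, and each costs a further factor $O(q^{p-j})$ in probability. Since

$$n^{p-j-1}q^{p-j}=n^{(p-j)/(p-1)-1}=o(1),$$

these pairs contribute $o(1)$.

Together with (5), this gives

$$\mathbb E\sum_{e\in J}(\ell_e-1)^2\le(2\omega+o(1))\,\mathbb E|J|.$$

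Finally, treat the overloaded edges in turn, reducing the weights through each one until its load is at most $1$. The total weight removed is at most $\sum_e\max\{\ell_e-1,0\}$. Therefore $f_\pi(J)\le p\sum_{e\in J}|\ell_e-1|$. The lemma follows from the Cauchy–Schwarz inequality and $\mathbb E|J|=(1+o(1))nd/2$. $\square$

For $v\in B\subseteq N$, let $\phi_B(v)$ count the triples $(v',a,b)$ in which $v'\in B\setminus\{v\}$ and $a,b$ are distinct common neighbors of $v$ and $v'$ in $J$. This quantity is needed only for $p=3$.

**Lemma 10.** *Let $0<\eta<1$ and $\gamma=\eta^4/6$. If $r$ is a large enough constant, then $s\ge1/\eta$ and the following hold with probability $1-o(1)$.*

(i) *$|J|=(1+o(1))nd/2$ and $|J\setminus H|\le(\mu/(1+\mu)+o(1))nd/2$.*

(ii) *$f_\pi(J)\le\eta\gamma nd/2$ for every permutation $\pi$ with $k$ or $k+1$ fixed points.*

(iii) *Every non-empty $B\subseteq N$ with $|B|\le\gamma n$ contains a node $v$ that has at most $\eta^4d$ neighbors in $B$ and, if $p=3$, satisfies $\phi_B(v)\le\eta^4d^4/n$.*

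**Proof.** Choose $r$ so that $s\ge1/\eta$ and $Cs^{-(p-1)/2}\le\eta\gamma/4$. Apply Lemma 8 to all the functions $f_\pi$ and $e(B)=|J\cap E(B)|$.

If $p=3$, also include the functions $\Phi(B)/d$, where $\Phi(B)=\sum_{v\in B}\phi_B(v)$. These satisfy the Lipschitz condition for large $n$. Indeed, in a tame outcome an edge lies on at most $d\log^2n$ circuits with four edges, and each such circuit contributes at most $8$ to $\Phi(B)$.

Now (i) follows from the case $B=N$ and the concentration of the binomial variable $|G_0|$. Part (ii) follows from Lemma 9. For (iii), we claim that whenever $|B|\le\gamma n$,

$$e(B)\le\gamma d|B|,\qquad\text{and}\qquad\Phi(B)\le2\gamma|B|d^4/n\ \text{ if }p=3.\tag{6}$$

By the product rule, the expectation of each left-hand side is at most $1/2+o(1)$ times the right-hand side. If $|B|\ge n/\log^3n$, the deviations allowed by Lemma 8 are negligible compared with the right-hand sides, and (6) follows. Here we use that $d^2=\Theta(n)$ when $p=3$.

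Suppose that $|B|<n/\log^3n$. The number of edges of $G$ inside $B$ is binomial with mean $o(d|B|)$. For large $n$, it exceeds $\gamma d|B|$ with probability at most $e^{-\gamma d|B|}$, and these probabilities sum to $o(1)$ over all such non-empty $B$. If $p=3$, tameness gives $\Phi(B)\le|B|^2\log^2n=o(|B|d^4/n)$. This proves (6).

By (6), at most a third of the nodes of $B$ have more than $6\gamma d$ neighbors in $B$. When $p=3$, at most a third have $\phi_B(v)>6\gamma d^4/n$. Any remaining node satisfies (iii). $\square$

### 3.3. Absorbing the remainder

The decomposition in Lemma 10(ii) leaves a small remainder. It may contain all the edges at some nodes, where an admissible vector may have very large entries. We show that the remainder can nevertheless be completed to circuits by adding a vector that is small on every edge.

**Lemma 11.** *Let $n$ be large, let $s\ge1/\eta$, and suppose that $J$ satisfies Lemma* 10(iii). *Let $g\in[0,1]^E$ be supported on $J$, with $g(E)\le\eta\gamma nd/2$. Then there is a vector $h$ with*

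$$0\le h_e\le3p\eta d/n\qquad(e\in E)$$

*such that $g+h$ is a non-negative combination of $p$-circuits.*

**Proof.** Let $B$ be the set of nodes whose incident edges have $g$-weight more than $\eta d$. Then $|B|\le\gamma n$. Order $B$ as $v_1,v_2,\dots$, where $v_i$ is the node supplied by Lemma 10(iii) for $B_i=B\setminus\{v_1,\dots,v_{i-1}\}$. Put the nodes outside $B$ first, in any order, and assign each edge to its later end.

At any node, the incident edges assigned to other nodes have weight at most $\eta d$. Outside $B$ this holds by the definition of $B$. In $B$ it holds because a node has at most $\eta^4d$ later neighbors.

We now write $g$ as a weighted sum of *pieces*, each a simple path with one or two edges. Let $Y_v$ be the weight assigned to $v$. If $Y_v\le\eta d$, the edges assigned to $v$ become one-edge pieces.

Otherwise $v=v_i$ for some $i$. For each ordered pair $(a,b)$ of earlier neighbors of $v$, give the walk $a,v,b$ the weight

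$$\frac{g_{va}\,g_{vb}}{2Y_v}\le\frac1{2\eta d}.$$

These walks sum to the part of $g$ assigned to $v$. Break a walk into two one-edge pieces in either of the following cases, and otherwise keep it as a two-edge piece.

- $a=b$. These walks have total weight at most $1/2$.
- $p=3$, $a\ne b$, and $a,b$ have more than $\eta^2d^2/n$ common neighbors in $B_i\setminus\{v\}$. Since $\phi_{B_i}(v)\le\eta^4d^4/n$, there are at most $\eta^2d^2$ such walks. Their total weight is at most $\eta d/2$.

The pieces that end at any given node now have total weight at most $\eta d+(1+\eta d)\le3\eta d$. Consequently all pieces together have weight at most $3\eta dn/2$.

Complete each piece to a $p$-circuit by a path whose inner nodes are chosen uniformly at random outside the piece. Let $h$ be the expected weighted sum of the added paths. Then $g+h$ is a non-negative combination of $p$-circuits, and it remains to bound $h$.

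First consider added paths with at least two edges. An edge $e$ can be the first or last edge of such a path only if the piece ends at an end of $e$. This contributes at most $6\eta d/(n-3)$ to $h_e$. Its use as a middle edge contributes at most

$$\frac{3\eta dn}{2}\cdot\frac{p-3}{\binom{n-3}{2}}.$$

The sum of these two bounds is $(3p-3+o(1))\eta d/n$.

An added path has a single edge $\{a,b\}$ only if $p=3$ and the piece is an unbroken walk $a,v,b$ or $b,v,a$. Considering the earliest such $v$, we see that there are at most $1+\eta^2d^2/n$ such nodes $v$. Each contributes at most $1/(\eta d)$. Since $d^2/n\ge s^2\ge\eta^{-2}$ when $p=3$, their total contribution is at most $2\eta d/n$. Hence $h_e\le3p\eta d/n$ for large $n$. $\square$

**Proof of Theorem 6.** With $K$ as in Lemma 5, choose $\eta\in(0,1)$ so that $3p^2K\eta<\varepsilon$. Choose $r$ as in Lemma 10, and for large $n$ fix an outcome that satisfies (i)–(iii). Let $\chi^J$ be the incidence vector of $J$, and put

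$$y^*=\chi^J+3pK\eta\,\frac dn\,\mathbf 1,\qquad y=\frac{p\,y^*}{y^*(E)}.$$

By Lemma 10(i) and (4),

$$y(E\setminus H)\le p\Bigl(\frac{\mu}{1+\mu}+3pK\eta+o(1)\Bigr)\le\theta+\varepsilon.$$

Let $w$ be admissible with at most $k$ single nodes. Its twin classes of size at least two contain at least $n-k$ nodes. Taking whole classes, and possibly at least two nodes from one more class, we can select $n-k$ or $n-k-1$ of these nodes. Permute the selected nodes of each class cyclically. This gives a permutation $\pi$ with $k$ or $k+1$ fixed points that sends every other node to a twin.

Replacing the last node $\pi(v)$ of a $\pi$-path by $v$ gives a $p$-circuit of the same $w$-weight. So $w$ is non-negative on all $\pi$-paths, as well as on all $p$-circuits.

By Lemma 10(ii), $\chi^J$ is a non-negative combination of these paths and circuits, plus a remainder $g$ to which Lemma 11 applies. With $h$ from that lemma, and using Lemma 5,

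$$w\chi^J\ \ge\ wg\ \ge\ -wh\ \ge\ -3p\eta\,\frac dn\sum_{e\in E}|w_e|\ \ge\ -3pK\eta\,\frac dn\,w(E).$$

Hence $wy^*\ge0$, and so $wy\ge0$. $\square$

## 4. Related polytopes

The $p$-circuit polytope is the convex hull of the incidence vectors of the $p$-circuits in $E$. Define $\bar\rho_p(n,k)$ in the same way as $\rho_p(n,k)$, using non-negative edge lengths, the equation $y(E)=p$, and all valid inequalities for this polytope with at most $k$ single nodes.

**Corollary 12.** *Fix $p\ge3$, and let $n\to\infty$ with $2\le k\le n$ and $k/n\to\kappa$. Then $\bar\rho_p(n,k)$ has the limit given in Theorem* 1.

**Proof.** The proof of Lemma 2 applies with $y(E(S))$ in place of $x(S:S)$, and half the weight of the edges between $S$ and $N\setminus S$ in place of $x(S:N\setminus S)$. If $ay\le a_0$ is valid, then $(a_0/p)\mathbf 1-a$ is admissible and has the same twins. So the vector of Theorem 6 lies in the relaxation, and the upper bound follows as before. $\square$

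Finally, let $\tau_n$ be the cone generated by the triangles on $n$ nodes. The next result shows that vertex splitting from at most half of the nodes cannot give the approximation of $\tau_n$ asked about in [4].

**Corollary 13.** *For every $\varepsilon>0$ and all large $n$, there is a non-zero $y\in\mathbb R_+^E$ with the following two properties.*

(i) *It satisfies every inequality obtained by repeated vertex splitting from a facet of $\tau_k$ with $k\le n/2$.*

(ii) *Every $y'\in\tau_n$ with $y'\le y$ has $y'(E)\le\varepsilon\,y(E)$.*

**Proof.** Vertex splitting [4, Proposition 5.1] is cloning for symmetric inequalities with $p=3$ and right-hand side zero. By Lemma 3, the inequalities in (i) have at most $n/2$ single nodes.

Apply Theorem 6 with $p=3$ and $\kappa$ slightly larger than $1/2$. This gives a vector $y$ that satisfies (i), with $y(E)=3$ and $y(E\setminus H)\le\varepsilon$. Every triangle has an edge outside $H$, so

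$$y'(E)\le3\,y'(E\setminus H)\le3\varepsilon=\varepsilon\,y(E).\qquad\square$$
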